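# Farkas certificates from noisy data: nonasymptotic minimax bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y\sim\mathcal N(b,\sigma^2I_n)$ and seek a hyperplane separating the unknown $b$ from a known closed convex set $K$. When $K$ is the set of feasible right-hand sides of a linear program, this is a Farkas certificate for the true system. For every closed convex cone, we determine how far $b$ must be from $K$ for a certificate to be found, up to an additive $\sigma$ and a factor $O(\log^7 n)$. The answer is $\sigma\sqrt D$, where $D$ is the largest excess of the degrees of freedom of least squares on $K$ over its normalized risk. The least squares residual attains it. If $\sigma$ is known and false certificates must be controlled for all $b$, the answer is $\sigma(\sqrt D+\delta^{1/4})$ up to the same factor, where $\delta$ is the statistical dimension of the polar cone. Both results extend to all closed convex sets in the worst case over $\sigma$. We also give linear programs with $O(n\log n)$ variables and constraints whose infeasibility is detectable at distance of order $\sigma n^{1/4}$, while finding a certificate requires order $\sigma\sqrt n$.

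## 1 Introduction

With exact data, Farkas' lemma says that every infeasible linear system comes with a certificate. The certificate is often the object of interest: in asset pricing, for example, it is the arbitrage portfolio. Zhu [20] proposed a version of the lemma under uncertainty, in which part of the right-hand side is observed with Gaussian noise and one tests whether a certificate exists. We ask when the data allow us to *exhibit* one that is valid for the true right-hand side.

Our model is
$$Y=b+W,\qquad W\sim\mathcal N(0,\sigma^2I_n),$$
with a known nonempty closed convex set $K\subsetneq\mathbb R^n$. Write $|\cdot|$ for the Euclidean norm, $d(b)$ for the distance from $b$ to $K$, and
$$h(u)=\sup_{x\in K}\langle u,x\rangle,\qquad M(u,b)=\langle u,b\rangle-h(u).$$
We call $u$ a *certificate* for $b$ if $M(u,b)>0$.

We obtain three results. First, one parameter of $K$ determines the difficulty of finding a certificate, up to logarithmic factors in $n$. This holds at every noise level for cones, and in the worst case over the noise level for other sets. No assumption is made on symmetry, smoothness, conditioning or the number of constraints. Second, controlling false certificates costs exactly one more term. Third, finding a certificate can be harder than detecting infeasibility by a factor of order $n^{1/4}$, and by no more.

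### 1.1 Testing, finding and certifying

We compare three kinds of procedures, all of which may be randomized.

- A *test* with radius $r$ has level $0.05$ on $K$ and power $0.95$ whenever $d(b)\ge r\sigma$.
- A *finder* with radius $r$ returns a certificate with probability at least $0.95$ whenever $d(b)\ge r\sigma$.
- A *certifier* with radius $r$ is a finder that may abstain and that, for every $b\in\mathbb R^n$, returns a false certificate with probability at most $0.05$.

Let $r_{\rm test}$, $r_{\rm find}$ and $r_{\rm cert}$ be the infima of those $r$ for which the respective procedure exists at every $\sigma>0$. Clearly $r_{\rm cert}\ge\max\{r_{\rm test},r_{\rm find}\}$. For a cone, all noise levels are equivalent by scaling. For other sets, we do not determine the radius at a single prescribed $\sigma$.

### 1.2 Comparison with existing results

Tests of convex hypotheses are studied in [3, 7, 14], and tests of linear feasibility in [2, 13, 20]. Blanchard, Carpentier and Gutzeit [7] show that the testing radius is $\sqrt n$ up to logarithms for the orthant and $O(n^{1/4})$ for balls. These works concern the decision between two hypotheses. We know of no earlier characterization of $r_{\rm find}$ or $r_{\rm cert}$.

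Our procedures have familiar ingredients. Without noise, the least squares residual is a Farkas certificate [10]. Choosing a direction on one part of the data and testing it on another is a standard device [2, 15, 16], as is splitting a Gaussian observation by adding noise [18]. What is new is their near-optimality among all procedures, for every $K$.

The lower bound uses Eldan's stochastic localization [11] and the Gaussian comparison theorem of Eldan and Lehec [12] and Bizeul and Klartag [6]. It also uses the divergence theorem on $K$. Related uses of that theorem, for mean-width estimates, appear in [5] and, for conditioned Gaussian measures, in [19].

### 1.3 Linear programs under uncertainty

The system considered in [20] can be written as
$$V\theta=b,\qquad A\theta=b_0,\qquad\theta\ge0,\tag{1}$$
where $b$ is noisy and $b_0$ is exact. Here $K=\{V\theta:\theta\ge0,\ A\theta=b_0\}$. It is a cone when there are no exact rows or when $b_0=0$.

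By duality, $h(u)=\min\{w^Tb_0:A^Tw\ge V^Tu\}$. Thus $u$ is a certificate exactly when $-u$ extends to a Farkas vector $(-u,w)$ for (1). Computing $w$ does not require $b$.

### 1.4 Organization of this paper

Section 2 states the main results, and Section 3 gives examples. The proofs are in the supplementary materials. Throughout, $G$ is a standard Gaussian vector, $\ell=\log(en)$, and $c,C>0$ are universal constants.

## 2 Main results

Let $\Pi$ be the projection onto $K$, and let $R(y)=y-\Pi(y)$ be the residual. For $x\in K$ and $s>0$, define
$$D(x,s)=\frac{\mathbb E\langle R(x+sG),\Pi(x+sG)-x\rangle}{s^2},\qquad g(x,s)=\frac{\mathbb E\,d^2(x+sG)}{s^2}.$$
Let $D$ and $\delta$ be their respective suprema over $x\in K$ and $s>0$. By Stein's identity,
$$D(x,s)=\mathbb E\operatorname{div}\Pi(x+sG)-s^{-2}\,\mathbb E|\Pi(x+sG)-x|^2.$$
This is degrees of freedom minus normalized risk, which is known to be nonnegative [17]. We have $D\le\delta$ by Lemma A.1. Also $1/2\le\delta\le n$, the lower bound coming from a supporting half-space. For a cone, $\delta=\mathbb E\,d^2(G)$ is the statistical dimension [1] of the polar cone.

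***Proposition 2.1.*** *Let $\beta\in(0,1)$. If $d(b)\ge5\sigma\big(\sqrt D+\sqrt{2\log(2/\beta)}\big)$, then*
$$M(R(Y),b)\ge d^2(b)/4$$
*with probability at least $1-\beta$.*

### 2.1 Finding a certificate

Our main theorem shows that no procedure improves on the residual by more than a logarithmic factor.

***Theorem 2.1.*** *For every nonempty closed convex $K\subsetneq\mathbb R^n$,*
$$c\,\ell^{-7}(1+\sqrt D)\le1+r_{\rm find}\le C(1+\sqrt D).$$

**Remarks.** The additive $1$ is needed, since a half-space has $r_{\rm find}=0$. Some logarithmic factor is also needed (Proposition 3.1), but we have not optimized the exponent.

The lower bound rests on the following obstruction. Under a Gaussian prior whose posterior mean lies in $K$, every proposed certificate fails with probability at least $1/2$, even if $b$ itself is far from $K$. The main work is to find such a prior for an arbitrary $K$.

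### 2.2 Control of false certificates

Draw an independent standard Gaussian $G'$ and put $Y^\pm=Y\pm\sigma G'$. For $\alpha\in(0,1)$, let $t=\sqrt{2\log(4/\alpha)}$. Return $\hat u=R(Y^+)$ if
$$M(\hat u,Y^-)>\sqrt2\,\sigma t\,|\hat u|,\tag{2}$$
and abstain otherwise.

***Proposition 2.2.*** *For every $b$, rule (2) returns a false certificate with probability at most $\alpha$. It returns a true one with probability at least $1-\alpha$ if*
$$d(b)\ge\sqrt2\,\sigma\big(5\sqrt D+4\sqrt t\,\delta^{1/4}+20t\big).$$

***Theorem 2.2.*** *For every nonempty closed convex $K\subsetneq\mathbb R^n$,*
$$c\,\ell^{-7}(\sqrt D+\delta^{1/4})\le\max\{r_{\rm test},r_{\rm find}\}\le r_{\rm cert}\le C(\sqrt D+\delta^{1/4}).$$
*Moreover, $r_{\rm cert}\le Cn^{1/4}r_{\rm test}$.*

### 2.3 Discussions of the results

Equalities and inequalities contribute differently. A subspace of codimension $k$ has $D=0$ and $\delta=k$. A certificate can then be found at distance $O(\sigma)$, although testing requires order $\sigma k^{1/4}$. For cones that are not extremely thin, $D$ is nearly as large as $\delta$.

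***Proposition 2.3.*** *Suppose $K$ is a cone containing a ball of radius $1/\kappa$ centered at a unit vector. Then $D\ge\delta/(16\log(6n\kappa))$. Hence $1+r_{\rm find}$ and $r_{\rm cert}$ equal $\sqrt\delta$ up to powers of $\log(en\kappa)$.*

Our lower bounds also apply to the tests of [20]. Up to ties, these reject when
$$\Psi:=\inf_{x\in K}\|X^T(Y-x)\|_q\ge\varrho,$$
where the matrix $X$ is fixed and $\mathbb P(\|X^TW\|_q\ge\varrho)\le\alpha$. By the minimax theorem, $\Psi=M(X\lambda,Y)$ for some $\lambda$ in the dual unit ball. Therefore $M(X\lambda,b)\ge\Psi-\|X^TW\|_q$, and each rejection supplies a certificate outside an event of probability $\alpha$. For a cone and $\alpha=0.025$, no choice of $X$ and $q$ can thus guarantee power $0.975$ at a separation below $r_{\rm cert}\sigma$.

### 2.4 Unknown noise variance

The residual $R(Y)$ does not involve $\sigma$, while our lower bound allows procedures that know $\sigma$. Theorem 2.1 therefore also characterizes the finding problem with unknown variance, for every closed convex set. Rule (2) does require $\sigma$.

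## 3 Examples

For the orthant, $D=n\sup_{x\ge0}x\,\mathbb E(x+G_1)_-\asymp n$. The next result shows that Theorem 2.1 cannot hold without a logarithmic factor.

***Proposition 3.1.*** *For $K=\mathbb R^n_+$ and all large $n$, $r_{\rm find}\asymp\sqrt{n/\log n}$.*

The second example attains the largest gap allowed by Theorem 2.2.

***Proposition 3.2.*** *For all large $n$, there is a system (1) with $n$ noisy rows, $O(n\log n)$ variables and exact rows, and $b_0=0$, such that*
$$r_{\rm test}\le Cn^{1/4},\qquad r_{\rm find}\ge c\sqrt n.$$

Between these two radii, one can reliably learn that a Farkas certificate exists, but no procedure can reliably produce one.

## A Supplementary materials

### A.1 Preliminary

The maps $\Pi$ and $R$ are monotone and 1-Lipschitz. The function $d^2/2$ is convex with gradient $R$, so $\nabla R$ is almost everywhere symmetric with $0\preceq\nabla R\preceq I$. Also, $M(R(y),y)=d^2(y)$.

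Rearranging $h(u)\ge\langle u,\Pi(y)\rangle$ gives
$$d^2(y)\ge2M(u,y)-|u|^2+|u-R(y)|^2.\tag{3}$$
Take $y=b+2w$ and $u=2R(b+w)$. Since $M$ is positively homogeneous in its first argument and affine in its second,
$$M(R(b+w),b)\ge d^2(b+w)-\tfrac14d^2(b+2w)+\tfrac14|R(b+2w)-2R(b+w)|^2.\tag{4}$$

***Lemma A.1.*** *Let $x\in K$ and $s>0$, and put $U(w)=\frac14d^2(x+2w)-d^2(x+w)$.*

1. *$U\ge0$, and $\sqrt U$ is 1-Lipschitz.*
2. *$s\,\partial_sg(x,s)=2D(x,s)$, and $0\le D(x,s)\le g(x,2s)-g(x,s)\le2D$.*
3. *$|\mathbb ER(x+sG)|\le2s\sqrt D$.*

*Proof.* By (4),
$$U(w)\ge-M(R(x+w),x)+\tfrac14|\nabla U(w)|^2.$$
Both terms on the right are nonnegative, which gives part 1.

At $w=sG$, the first term has mean $s^2D(x,s)$. Hence $0\le D(x,s)\le g(x,2s)-g(x,s)$. Differentiating $g$ and substituting $sG=R+(\Pi-x)$ gives the identity in part 2. Integrating it gives the bound $2D\log2\le2D$.

For part 3, let $v=\mathbb ER(x+sG)$. Then $x-v=\mathbb E\Pi(x+sG)\in K$, so $x'=x-v/2\in K$. As $R$ is 1-Lipschitz,
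$$s^2D\ge-\mathbb EM(R(x'+sG),x')\ge\langle\mathbb ER(x'+sG),x-x'\rangle\ge|v|^2/4.\qquad\square$$

***Lemma A.2.*** *Let $r>r_{\rm find}$, and let $b\sim\mathcal N(a,\Sigma)$ with $\Sigma\succeq\eta^2I$ and $0<\eta\le\sigma$. The posterior mean $\bar b=\mathbb E[b\mid Y]$ has the law of $a+\Sigma(\Sigma+\sigma^2I)^{-1/2}G$, and*
$$0.95\,\mathbb P\{d(b)\ge r\sigma\}\le\tfrac12+\mathbb E\min\{\tfrac12,\ d(\bar b)/\eta\}.$$

*Proof.* The law of $\bar b$ is standard. Take a finder with radius $r$, and condition on $Y$ and on its output $u$. We may assume $|u|=1$. Then $\langle u,b-\bar b\rangle$ is a centered Gaussian with variance at least $\eta^2/2$. Since $M(u,\bar b)\le d(\bar b)$, success requires $\langle u,b-\bar b\rangle>-d(\bar b)$. The probability of success is therefore at most the right side. By definition, it is at least the left side. $\square$

A *gauge* is a finite, nonnegative, convex and positively homogeneous function. It need not be even.

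***Lemma A.3*** ([6, Theorem 1.5 and Corollary 1.6]). *There is $Q=C\ell\ge1$ with the following property. If $Z$ has a log-concave density on $\mathbb R^k$, $k\le n$, with mean $a$ and covariance $\Gamma$, then for every gauge,*
$$Q^{-1}\,\mathbb E\|\Gamma^{1/2}G\|\le\mathbb E\|Z-a\|\le Q\,\mathbb E\|\Gamma^{1/2}G\|.$$

***Lemma A.4.*** *Let $K'\subset\mathbb R^k$ be closed and convex with nonempty interior. Let $Z$ have the law $\mathcal N(y,s^2I)$ conditioned on $K'$, with mean $a$ and covariance $\Gamma$.*

1. *$\operatorname{Var}f(Z)\le s^2$ for every 1-Lipschitz $f$. In particular, $\Gamma\preceq s^2I$.*
2. *For every Lipschitz $\varphi:\mathbb R^k\to K'$,*
$$\mathbb E\operatorname{div}\varphi(Z)\le k+s^{-2}\,\mathbb E\langle Z-y,\varphi(Z)-Z\rangle.$$
3. *If $y=0\in K'$ and $s=1$, then $\mathbb E|Z|^2\le k$ and $\mathbb E\operatorname{dist}^2(G,K')\le2\operatorname{tr}(I-\Gamma)$.*

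*Proof.* Part 1 is the Brascamp–Lieb inequality [8].

For part 2, let $p$ be the density of $Z$ and apply the divergence theorem to $(\varphi(z)-z)p(z)$ on $K'$. The outward flux is nonpositive because $\varphi(z)\in K'$.

In part 3, taking $\varphi=0$ gives $\mathbb E|Z|^2\le k$. By Caffarelli's theorem [9], $Z$ has the law of $\Phi(G)$ for a gradient map $\Phi$ with $0\preceq\nabla\Phi\preceq I$. The Gaussian Poincaré inequality gives
$$\operatorname{tr}\Gamma\le\mathbb E\|\nabla\Phi\|_{HS}^2\le\mathbb E\operatorname{tr}\nabla\Phi=\mathbb E\langle G,\Phi(G)\rangle.$$
Hence $\mathbb E|G-\Phi(G)|^2\le2k-2\operatorname{tr}\Gamma$. $\square$

Finally, Chebyshev's inequality shows that a random variable $\xi\ge0$ satisfies
$$\operatorname{Var}\xi\le\sigma^2,\quad\mathbb P(\xi\le\vartheta)\ge\tfrac14\quad\Longrightarrow\quad\mathbb E\xi^2\le(\vartheta+2\sigma)^2+\sigma^2.\tag{5}$$

### A.2 Proofs of Propositions 2.1 and 2.2

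Let $x=\Pi(b)$, $v=R(b)$ and $\rho=|v|$. Apply (3) with $y=b+W$ and $u=R(x+W)+v$. Subadditivity of $h$ gives
$$d^2(b+W)\ge d^2(x+W)+\rho^2+2\langle v,W\rangle.$$
Also, $d^2(b+2W)\le|R(x+2W)+v|^2$. Substituting both bounds into (4) yields
$$M(R(Y),b)\ge\tfrac34\rho^2-U(W)+\zeta,\qquad\zeta=\langle v,\,2W-\tfrac12R(x+2W)\rangle.$$

Since $\zeta=\langle v,W+\frac12(\Pi(x+2W)-x)\rangle$, it is $2\rho$-Lipschitz in $W$. Lemma A.1 gives $\mathbb E\zeta\ge-2\sigma\rho\sqrt D$ and $\mathbb EU(W)\le2\sigma^2D$.

Let $t=\sqrt{2\log(2/\beta)}$. By Gaussian concentration for $\sqrt U$ and $\zeta$, with probability at least $1-\beta$,
$$U(W)\le2\sigma^2(\sqrt D+t)^2\le0.08\rho^2,\qquad\zeta\ge-2\sigma\rho(\sqrt D+t)\ge-0.4\rho^2.$$
This proves Proposition 2.1.

For Proposition 2.2, put $s=\sqrt2\sigma$ and take $t$ as in (2). The vectors $Y^\pm$ are independent with law $\mathcal N(b,s^2I)$. Given $Y^+$, the statistic in (2) is Gaussian with mean $M(\hat u,b)$ and standard deviation $s|\hat u|$. This proves the first claim.

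By Proposition 2.1 with $\beta=\alpha/2$ and Gaussian concentration, the following hold together with probability at least $1-\alpha$:
$$M(\hat u,b)\ge\rho^2/4,\qquad|\hat u|\le\rho+s(\sqrt\delta+t),\qquad\langle\hat u,Y^--b\rangle\ge-st|\hat u|.$$
The assumption on $\rho$ gives $2st(\rho+s\sqrt\delta+st)\le0.23\rho^2$, so (2) holds. $\square$

### A.3 Proof of Theorem 2.1

The upper bound is Proposition 2.1. For the lower bound, fix $r>\max\{1,r_{\rm find}\}$. We show that $D(x,s)\le Cr^2\ell^{14}$ for all $x\in K$ and $s>0$. Translations and dilations of $K$ preserve $r_{\rm find}$, so it suffices to bound $D(0,1/2)$ when $0\in K$.

**Step 1: removing the thinnest directions.** Let $B$ be the unit ball. John's theorem gives a point $z_0$ and a centered, possibly degenerate ellipsoid $\mathcal E$ with
$$z_0+\mathcal E\subset K\cap B\subset z_0+n\mathcal E.$$
Let $P_{<v}$ be the orthogonal projection onto the span of the principal semi-axes of $\mathcal E$ of length less than $v$, including those of length zero. For $z\in K$, both $0$ and $z/\max\{1,|z|\}$ lie in $K\cap B$. Hence
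$$|P_{<v}z|\le2nv\max\{1,|z|\}.$$

Put $\omega=(10n)^{-7}$. For $j\ge0$, let $n_j$ count the semi-axes with length in $[\omega^{j+1},\omega)$. Since $n_j\le n$, there is a $j\le\log_2(n+1)$ with
$$n_{j+1}\le2n_j.\tag{6}$$
Set $\tau=\omega^{j+1}$ and $\varepsilon=4n\omega\tau$.

Let $F$ be the span of the semi-axes of length at least $\omega\tau$, and let $k=\dim F$. Write $z_F$ for the projection of $z$ onto $F$. Because $2n\omega\tau\le1/2$, every $z\in K$ satisfies $\max\{1,|z|\}\le2\max\{1,|z_F|\}$. Consequently,
$$|z-z_F|\le\varepsilon\max\{1,|z_F|\},\qquad|P_{<\omega}z_F|\le4n\omega\max\{1,|z_F|\}.\tag{7}$$

The set $K'=\{z_F:z\in K\}$ is closed by (7). It is convex, contains $0$, and has nonempty interior in $F$. Let $d'$, $\Pi'$ and $R'$ denote its distance, projection and residual maps on $F$. Note that $d'(z_F)\le d(z)$ for all $z\in\mathbb R^n$.

Write $G_\perp=G-G_F$ and $\mu=\max\{1,|G|\}$. Apply (7) to a preimage of $\Pi'(G_F)$ and to $\Pi(G/2)$. This gives
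$$d^2(G)\le d'^2(G_F)+(|G_\perp|+\varepsilon\mu)^2,\qquad2d(G/2)\ge|G_\perp|-2\varepsilon\mu.$$
By Lemma A.1,
$$D(0,\tfrac12)\le\mathbb E\big[d^2(G)-4d^2(G/2)\big]\le\mathbb E\,d'^2(G_F)+7\varepsilon(n+1)\le\mathbb E\,d'^2(G_F)+1.\tag{8}$$
If $k=0$ we are done, so assume $k\ge1$. Let $T=4^m$ be the least power of $4$ with $T-1\ge16n^6/\tau^2$. Then
$$T^{-1/2}\ge\tau/(9n^3),\qquad m\le C\ell^2.$$
Put $\lambda=8m$.

**Step 2: dilated conditioned Gaussians stay close to $K'$.** Let $s\in[T^{-1/2},1]$. Let $Z$ have the law $\mathcal N(y,s^2I)$ on $F$ conditioned on $K'$, with mean $a$ and covariance $\Gamma$, and suppose $|a|\le n$. With $G$ independent of $Z$, define
$$B_i=a+\lambda(Z-a)+i\lambda\Gamma^{1/2}G,\qquad i=1,2.$$
We claim that
$$\mathbb E\,d'^2(B_2)\le s^2\Theta,\qquad\Theta:=Cr^2Q^6\lambda^4.\tag{9}$$

Extend $\Gamma$ by zero on $F^\perp$, and set
$$\Lambda=8Q\lambda,\qquad\sigma=100Q\Lambda^2s,\qquad\eta=\frac{\sigma}{100\sqrt n},\qquad\Sigma=\Lambda^2\Gamma+\eta^2I.$$
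Consider the prior $b\sim\mathcal N(a,\Sigma)$ at noise level $\sigma$. Its posterior mean has the law of $a+S_0G+S_1G$, where
$$S_0=\Lambda^2\Gamma(\Sigma+\sigma^2I)^{-1/2},\qquad S_1=\eta^2(\Sigma+\sigma^2I)^{-1/2}.$$

Since $\Gamma\preceq s^2I$, we have $S_0^2\preceq\Gamma/(100Q)^2$. For the Minkowski gauge of $K'-a$, Lemma A.3 therefore gives
$$\mathbb E\|S_0G\|\le\mathbb E\|Z-a\|/100\le0.01.$$
Thus $a+S_0G\in K'$ with probability at least $0.99$. On that event, (7) bounds its distance from $K$ by $\varepsilon\max\{1,|a+S_0G|\}$. This bound has mean at most $3n\varepsilon\le\eta/100$. In addition, $\mathbb E|S_1G|\le\eta^2\sqrt n/\sigma=\eta/100$.

Lemma A.2 now gives $0.95\,\mathbb P\{d(b)\ge r\sigma\}\le0.525$. Since $\Sigma\preceq\sigma^2I$, Jensen's inequality and (5) yield
$$\mathbb E\,d'^2(a+\Lambda\Gamma^{1/2}G)\le\mathbb E\,d^2(b)\le10r^2\sigma^2.\tag{10}$$

Next, let $\|\cdot\|_*$ be the gauge of $\{z\in F:d'(a+z)\le4r\sigma\}$. Convexity of $d'$ and $d'(a)=0$ imply
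$$\|z\|_*\le1+d'(a+z)/(4r\sigma).$$
So (10) gives $\mathbb E\|\Lambda\Gamma^{1/2}G\|_*\le2$. By the other half of Lemma A.3,
$$\mathbb E\|2\lambda(Z-a)\|_*\le4\lambda Q/\Lambda=1/2.$$
Hence $d'(a+2\lambda(Z-a))\le4r\sigma$ with probability at least $1/2$. Its variance is at most $4\lambda^2s^2\le\sigma^2$, so by (5) its second moment is at most $37r^2\sigma^2$.

The vector $B_2$ is the midpoint of $a+2\lambda(Z-a)$ and $a+4\lambda\Gamma^{1/2}G$, and $4\lambda\le\Lambda$. Convexity and (10) give $\mathbb E\,d'^2(B_2)\le24r^2\sigma^2$, which is (9).

**Step 3: a constraint on the covariance.** From now on, traces are taken on $F$. In the setting of Step 2, put $\mathcal N_s=\operatorname{tr}(I-\Gamma/s^2)$. We claim that
$$\Big(1-\frac1\lambda\Big)\mathcal N_s\le\operatorname{tr}\Big(I-\frac{4\Gamma}{s^2}\Big)_++\frac{|a-y|^2}{\lambda s^2}+\frac\Theta\lambda,\tag{11}$$
where $(\cdot)_+$ is the positive part of a symmetric matrix.

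Let $H=\mathbb E\nabla R'(B_1)$, so that $0\preceq H\preceq I$. Gaussian integration by parts and convexity give
$$0\le\lambda^2\operatorname{tr}(\Gamma H)=\mathbb E\langle B_2-B_1,R'(B_1)\rangle\le\tfrac12\mathbb E\big[d'^2(B_2)-d'^2(B_1)\big].$$
By (9), it follows that $\mathbb E|R'(B_1)|^2\le s^2\Theta$ and
$$\operatorname{tr}H=\operatorname{tr}H\Big(I-\frac{4\Gamma}{s^2}\Big)+\frac{4\operatorname{tr}(\Gamma H)}{s^2}\le\operatorname{tr}\Big(I-\frac{4\Gamma}{s^2}\Big)_++\frac{2\Theta}{\lambda^2}.\tag{12}$$

For fixed $G$, apply Lemma A.4(2) to the map $Z\mapsto\Pi'(B_1)$, and then average over $G$. The mean divergence is $\lambda(k-\operatorname{tr}H)$, and
$$\Pi'(B_1)-Z=(\lambda-1)(Z-a)+\lambda\Gamma^{1/2}G-R'(B_1).$$
Therefore
$$\lambda\operatorname{tr}H\ge(\lambda-1)\mathcal N_s+s^{-2}\,\mathbb E\langle Z-y,R'(B_1)\rangle.$$

Split $Z-y=(Z-a)+(a-y)$. By independence and monotonicity of $R'$,
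$$\mathbb E\langle Z-a,R'(B_1)\rangle=\mathbb E\big\langle Z-a,\,R'(B_1)-R'(a+\lambda\Gamma^{1/2}G)\big\rangle\ge0.$$
The other term satisfies
$$s^{-2}\big|\langle a-y,\mathbb ER'(B_1)\rangle\big|\le\frac{|a-y|}{s}\sqrt\Theta\le\frac{|a-y|^2}{s^2}+\frac\Theta4.$$
Together with (12) and $\lambda\ge8$, these bounds prove (11).

**Step 4: localization.** Now let $Z$ be a standard Gaussian on $F$ conditioned on $K'$. Let $\mathcal B$ be an independent Brownian motion on $F$, and put
$$\xi_t=(t-1)Z+\mathcal B_{t-1},\qquad t\ge1.$$
Given this path up to time $t$, the law of $Z$ is $\mathcal N(y_t,I/t)$ conditioned on $K'$, where $y_t=\xi_t/t$. Denote its mean and covariance by $a_t$ and $\Gamma_t$, and define
$$N(t)=\mathbb E\operatorname{tr}(I-t\Gamma_t).$$

Since $Z-y_t=(Z-\mathcal B_{t-1})/t$ and $\mathbb E|Z|^2\le k$,
$$t\,\mathbb E|a_t-y_t|^2=t\,\mathbb E|Z-y_t|^2-t\,\mathbb E\operatorname{tr}\Gamma_t\le N(t).$$
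Write $\mathbb E_t$ for expectation given the path up to time $t$. The matrix $\mathbb E_t(I-4t\Gamma_{4t})$ is positive semidefinite. By the law of total covariance, it also dominates $I-4t\Gamma_t$. Its trace is therefore at least $\operatorname{tr}(I-4t\Gamma_t)_+$.

For $1\le t\le T$, apply (11) to the conditional law, with $s=t^{-1/2}$. The excluded event $\{|a_t|>n\}$ has probability at most $1/n$, so it contributes at most $1$. Taking expectations gives
$$(1-2/\lambda)N(t)\le N(4t)+\Theta/\lambda+1.$$
Iterating $m$ times, with $\lambda=8m$, we obtain
$$\tfrac34N(1)\le N(T)+\Theta/8+m.\tag{13}$$

**Step 5: the endpoints.** There are $n_{j+1}$ semi-axes in $F$ shorter than $\omega$. By (7), the variances of $Z$ along them sum to at most $16n^2\omega^2(n+1)\le1$. Since $\Gamma_1\preceq I$,
$$N(1)\ge n_{j+1}-1.\tag{14}$$

Next, let $e$ be the unit direction of a semi-axis of length at least $\tau$. Write $\xi_T/(T-1)=Z+\varsigma G$, where $\varsigma=(T-1)^{-1/2}\le\tau/(4n^3)$. Put $\hat G=\mathbb E[\langle e,G\rangle\mid\xi_T]$. Then
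$$\mathbb E\,e^T\Gamma_Te=\varsigma^2(1-\mathbb E\hat G^2).$$

Write $\operatorname{sign}\hat G=\psi_0(Z+\varsigma G)$, and let $\psi(z)=\mathbb E\psi_0(z+\varsigma G)$. The function $\psi$ is Lipschitz, $|\psi|\le1$, and $\mathbb E|\hat G|=\varsigma\,\mathbb E\,\partial_e\psi(Z)$. The map $(z_0)_F+\tau\psi e$ takes values in $K'\cap B$, so Lemma A.4(2) gives
$$\tau\,\mathbb E\,\partial_e\psi(Z)\le k+\mathbb E(|Z|-|Z|^2)\le2n.$$
Thus $\mathbb E|\hat G|\le1/(2n^2)$. Since $\mathbb E|\hat G|^3\le2$, the Cauchy–Schwarz inequality gives $\mathbb E\hat G^2\le1/n$. As $T\varsigma^2\ge1$, the direction $e$ contributes at most $1/n$ to $N(T)$.

Each of the remaining $n_{j+1}-n_j$ directions in $F$ contributes at most $1$. By (6) and (14),
$$N(T)\le n_{j+1}/2+1\le N(1)/2+3/2.$$
Substitution into (13) gives $N(1)\le\Theta/2+4m+6$. Finally, (8) and Lemma A.4(3) yield
$$D(0,\tfrac12)\le2N(1)+1\le Cr^2Q^6m^4\le Cr^2\ell^{14}.\qquad\square$$

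### A.4 Proof of Theorem 2.2

The upper bound follows from Proposition 2.2 and $\delta\ge1/2$. Testing $b$ against $\Pi(b)$ shows that $r_{\rm test}\ge1$. In view of Theorem 2.1 and $D\le\delta$, it remains to prove
$$\sqrt\delta\le Cn^{1/4}r_{\rm test},\qquad\delta^{1/4}\le C(r_{\rm test}+\sqrt D).\tag{15}$$
We may assume that $\delta$ exceeds a large constant. Choose $x\in K$ and $s>0$ with $g(x,s/2)\ge\delta/2$.

Suppose an orthogonal projection $P$ of rank $k$ satisfies
$$\mathbb E\,d^2(x+sPG)\ge s^2\delta/8.\tag{16}$$
By concentration, $b=x+sPG$ has $d(b)\ge s\sqrt\delta/4$ with probability at least $0.9$. At noise level $\sigma=2sk^{1/4}$, the Kullback–Leibler divergence of the resulting law of $Y$ from $\mathcal N(x,\sigma^2I)$ is at most $ks^4/(4\sigma^4)=1/64$. Pinsker's inequality then gives
$$r_{\rm test}\ge\sqrt\delta/(8k^{1/4}).$$
Taking $P=I$ proves the first part of (15). For the second, we may assume $D\le\delta/304$, and it suffices to obtain (16) with $k\le4\delta$.

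Define
$$f(G)=R(x+sG)/s,\qquad H=\mathbb E\nabla f,\qquad f_0(G)=f(G)-HG,\qquad\Delta=\operatorname{tr}(H-H^2).$$
Since $\mathbb E\nabla f_0=0$, the Hermite expansion and Lemma A.1(3) give
$$\mathbb E|f_0|^2\le|\mathbb Ef|^2+\tfrac12\mathbb E\|\nabla f-H\|_{HS}^2\le4D+\Delta/2.$$
Stein's identity gives $\operatorname{tr}H=\mathbb E|f|^2+D(x,s)$. Hence $\operatorname{tr}H\le2\delta$ and $\Delta=\mathbb E|f_0|^2+D(x,s)$. It follows that $\Delta\le10D$ and $\mathbb E|f_0|^2\le9D$.

Let $P$ project onto the eigenspaces of $H$ with eigenvalues above $1/2$, and let $P^\perp=I-P$. Then $k\le4\delta$ and $\|HP^\perp\|_{HS}^2\le\Delta$. Because $\mathbb E[\Pi(x+sG)\mid P^\perp G]\in K$,
$$\mathbb E\,d^2(x+sP^\perp G)\le s^2\,\mathbb E\big|HP^\perp G+\mathbb E[f_0\mid P^\perp G]\big|^2\le38s^2D\le s^2\delta/8.$$
By convexity,
$$\mathbb E\,d^2(x+sPG)+\mathbb E\,d^2(x+sP^\perp G)\ge2\,\mathbb E\,d^2(x+sG/2)\ge s^2\delta/4.$$
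This proves (16). $\square$

### A.5 Proof of Proposition 2.3

Let $e$ be the center of the ball. For a cone, $g(e,s)=\mathbb E\,d^2(e/s+G)$. Hence $g(e,3)\ge(\sqrt\delta-1/3)^2\ge\delta/4$.

For $s=1/(2n\kappa)$, we have $d(e/s+G)\le(|G|-2n)_+\le|G|^2/(8n)$. So $g(e,s)\le3/64\le\delta/8$. Integrating the identity in Lemma A.1(2) between these two scales gives $\delta/8\le2D\log(6n\kappa)$. $\square$

### A.6 Proof of Proposition 3.1

Take $\sigma=1$. For the lower bound, let $\eta=1/(3\sqrt{\log n})$ and $b\sim\mathcal N(\eta\mathbf 1,\eta^2I)$. The coordinates of $\bar b$ have mean $\eta$ and standard deviation at most $\eta^2$. With probability tending to one, $\bar b\in K$ and $d(b)\ge c\eta\sqrt n$. Lemma A.2 gives the lower bound.

For the upper bound, let $t^2=\frac12\log n$, and suppose $\rho=d(b)\ge10\sqrt n/t$. Choose $u_i=-\exp(-tY_i-t^2/2)$. Then $h(u)=0$ and
$$M(u,b)=-\sum_ib_ie^{-tb_i}L_i,\qquad L_i=e^{-tW_i-t^2/2}.$$
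The $L_i$ are independent, with mean $1$ and second moment $\sqrt n$. By Markov's inequality, the terms with $b_i>0$ sum to at least $-40n/t$ with probability at least $0.99$.

If some $b_i\le-\log n$, its term is at least $n^tL_i$. This exceeds $50n/t$ with probability tending to one. Otherwise, the terms with $b_i<0$ sum to at least $t\sum_{b_i<0}b_i^2L_i$. This sum has mean $t\rho^2$ and variance at most $t^2\rho^2\sqrt n\log^2n$. It therefore exceeds $t\rho^2/2\ge50n/t$ with probability tending to one, uniformly in $b$. In either case, $M(u,b)>0$ with probability at least $0.95$ for large $n$. $\square$

### A.7 Proof of Proposition 3.2

Write $b=(t,z)\in\mathbb R\times\mathbb R^{n-1}$, and let $Y=(Y_t,Y_z)$ accordingly. Ben-Tal and Nemirovski [4] construct a cone $K$ with
$$\{|z|\le t\}\subset K\subset\{|z|\le(1+1/n)t\}$$
as the projection of a homogeneous system with $O(n\log n)$ variables and linear inequalities. Splitting the free variables and adding slack variables puts it in the form (1). Take $\sigma=1$.

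The cone $K$ is the epigraph of a sublinear function $f$ with $|z|/(1+1/n)\le f(z)\le|z|$. Almost everywhere, $|\nabla f|\le1$ and $\langle\nabla f(z),z\rangle=f(z)$, so
$$\big|\nabla f(z)-z/|z|\big|^2\le2/n.$$
Thus $f-|\cdot|$ is $\sqrt{2/n}$-Lipschitz, and $f(Y_z)-|Y_z|$ estimates $f(z)-|z|$ with mean squared error at most $2$.

The variable $|Y_z|^2-(n-1)$ has mean $|z|^2$ and variance $2(n-1)+4|z|^2$. The square root of its positive part therefore estimates $|z|$ to within $Cn^{1/4}$ with probability at least $0.99$. Combining these two estimators with $Y_t$, we estimate $f(z)-t$ to within $Cn^{1/4}$ with probability at least $0.95$. This quantity is nonpositive on $K$ and at least $d(b)$ outside $K$. Hence $r_{\rm test}\le Cn^{1/4}$.

Now let $b\sim\mathcal N((0.8\sqrt n,0),I)$, so that $\bar b$ has covariance $I/2$. With probability tending to one, $d(b)\ge0.1\sqrt n$. Since $1/\sqrt2<0.8$, also $\bar b\in K$ with probability tending to one. Lemma A.2 gives $r_{\rm find}\ge0.1\sqrt n$ for large $n$. $\square$
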